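\documentclass[onecolumn]{autart}
\usepackage{amssymb,amsmath}
\begin{document}

\begin{frontmatter}

\title{Existence of the Risk Sensitive Filter with Randomly Delayed Measurements Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the absence of delays, a single Riccati recursion governs whether the risk sensitive filter of a linear Gaussian system exists for a given risk parameter. This paper studies the same question when each measurement may be one step late, at random and without a time stamp. The system is time invariant with positive definite covariances, and the risk parameter is constant. For every latency probability in $(0,1)$, the filter exists for all time exactly when a switched Riccati recursion stays positive along every loss pattern with no two consecutive losses. The main result is that no algorithm can decide this property, even for observable systems of one fixed, large dimension with rational data and a nilpotent transition matrix. For the systems constructed, either a finite memory filter without time stamps has a finite long run cost, or every filter, even with time stamps, has an infinite cost after finitely many steps. Further, the obstruction is confined to the critical value of the risk parameter, because a test over $N$ steps locates this value within an explicit margin of order $N^{-2}$. Approximating the critical value is NP-hard, even within a factor exponential in the state dimension.
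\end{abstract}
\end{frontmatter}

\section{Introduction}

The Kalman filter presumes that the estimator knows which sample it has received. Over a shared network this may fail, since the value read at a given instant can be either the current sample or the preceding one. A linear minimum variance filter for this model is derived in \cite{ray}, and bounded delays with packet drops are treated in \cite{sun}. When the packets carry time stamps, the optimal estimator is a Kalman filter with a random measurement equation \cite{sinopoli,schenato}, and its mean square stability is analyzed in \cite{park,marelli}. All these works use a quadratic cost.

If the model is not fully trusted, a common alternative is the expected exponential of the accumulated squared error \cite{whittle,speyer,dey,boel}. The risk parameter in the exponent sets the degree of robustness. It cannot be raised at will, because the cost becomes infinite beyond a critical value. Without delays, this breakdown is detected by a positivity condition on one Riccati recursion \cite{whittle,hassibi,levy}. Tiwari and Bhaumik \cite{tiwari} brought the exponential cost and the one step random delay together. They derive a recursion under a Gaussian approximation of the information state, and they select the risk parameter by keeping it safely below a limit read from the approximate covariance. This leaves open for which risk parameters the exact problem has a solution, and what should replace the Riccati test.

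We show that no terminating test can replace it in general. The closest earlier results concern systems that switch among freely chosen matrices. Boundedness of all products of such matrices is undecidable \cite{bt}, also in fixed dimension \cite{bc}. Disturbance attenuation for switched systems is characterized in \cite{lee} by an infinite increasing family of linear matrix inequalities, and inference in switching Kalman filters is shown to be NP-hard in \cite{lerner}. These results do not settle the present problem. Here the plant does not switch at all, and the network only chooses between two neighboring samples of one output. In fact, observability under constrained data losses is decidable \cite{jungers}.

The proof lets the pattern of lost samples spell a candidate solution of the Post correspondence problem, inside a time invariant quadratic form. Two further steps are needed. The form has to be realized exactly by a plant with nonsingular noises, and a filter has to cope with it without knowing the delays.

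The contributions of this paper, for time invariant systems with positive definite covariances and a constant risk parameter, are the following:
\begin{enumerate}
\item[(i)] It gives an exact criterion for the existence of the risk sensitive filter, which is the same for all latency probabilities in $(0,1)$.
\item[(ii)] It proves that existence is undecidable, and so is finiteness of the optimal long run cost. This holds with or without time stamps, for observable systems of a fixed dimension with a nilpotent transition matrix.
\item[(iii)] It shows that an explicit safety margin restores a finite test, and that approximating the critical risk parameter is NP-hard.
\end{enumerate}

Section~2 formulates the problem and derives the criterion. Section~3 proves the undecidability theorem. Section~4 deals with the selection of the risk parameter, and Section~5 solves an example in closed form. Section~6 concludes the paper.

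\section{Risk sensitive cost with randomly delayed measurements}

Consider the system
\begin{equation}\label{sys}
x_k=Ax_{k-1}+w_k\quad(k\geq2),\qquad z_k=Cx_k+v_k\quad(k\geq1),
\end{equation}
where $x_k\in\Re^{n_x}$ and $z_k\in\Re^{n_z}$. The vectors $x_1$, $w_k$, $v_k$ are independent zero mean Gaussians with positive definite covariances $\Sigma_1$, $Q$, $R$. The choice $\Sigma_1=Q$ amounts to starting from $x_0=0$, with $w_1=x_1$. The estimator receives
\begin{equation}\label{meas}
y_k=(1-\beta_k)z_k+\beta_kz_{k-1}.
\end{equation}
Here $\beta_1=0$, and $\beta_2,\beta_3,\ldots$ are i.i.d. Bernoulli variables with mean $\alpha\in(0,1)$, independent of the system.

We write $|x|_M^2=x^\top Mx$. For sequences, $\|x\|_M^2=\sum_k|x_k|_M^2$ and $\langle x,x'\rangle=\sum_kx_k^\top x_k'$. The subscript is omitted when $M=\mathbf I$. We often use the standard identity
\begin{equation}\label{elim}
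\min_{s}\big(|s|^2_{X^{-1}}+|p-Ms|^2_{S^{-1}}\big)=|p|^2_{(MXM^\top+S)^{-1}},\qquad X,S>0.
\end{equation}

\subsection{Approach}

A \emph{filter} is a sequence of measurable maps $y_{1:k}\mapsto\hat x_k$. A \emph{time stamped filter} may also use $\beta_{1:k}$. For a risk parameter $\mu>0$, let
\begin{equation}\label{cost}
\mathcal E_N=\exp\Big(\mu\sum_{k=1}^N|x_k-\hat x_k|^2\Big),\qquad J_N=\mathbb E[\mathcal E_N].
\end{equation}
The \emph{conditional cost} at time $N$ is the expectation of $\mathcal E_N$ given the data available to the filter. The risk sensitive filter minimizes it over $\hat x_N$, with the earlier estimates held fixed. This is the criterion of \cite{tiwari} with equal and constant risk parameters, evaluated under the exact posterior law.

We call $\mu$ \emph{admissible} if some filter has an almost surely finite conditional cost at every time. The \emph{optimal long run cost} is the infimum of $\limsup_NN^{-1}\log J_N$ over all filters.

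\subsection{General criterion}

A set of integers is \emph{isolated} if it contains no two consecutive integers. For $\mathcal L\subset\{2,\ldots,k\}$, define
\begin{equation}\label{V}
V_{k,\mathcal L}(x_{1:k})=|x_1|^2_{\Sigma_1^{-1}}+\sum_{i=2}^k|x_i-Ax_{i-1}|^2_{Q^{-1}}+\sum_{1\leq i\leq k,\ i\notin\mathcal L}|Cx_i|^2_{R^{-1}},
\end{equation}
and put
\begin{equation}\label{muN}
\mu_N=\min_{k\leq N}\ \min_{\mathcal L\ \mathrm{isolated}}\ \min_{x_{1:k}\neq0}\frac{V_{k,\mathcal L}(x)}{2\|x\|^2},\qquad \mu_\ast=\inf_N\mu_N.
\end{equation}
We call $\mu_\ast$ the \emph{critical risk parameter}.

\begin{thm}\label{crit}
\begin{enumerate}
\item[(a)] If $\mu<\mu_N$, the conditional costs of every filter are almost surely finite up to time $N$, and the risk sensitive estimates up to time $N$ exist and are unique.
\item[(b)] If $\mu\geq\mu_N$, there is $k\leq N$ at which every filter, time stamped or not, has an infinite conditional cost with positive probability. In particular, $J_M=\infty$ for all $M\geq N$.
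\item[(c)] The inequality $\mu<\mu_N$ holds if and only if, for every isolated $\mathcal L\subset\{2,\ldots,N\}$, the recursion
\begin{equation}\label{ric}
\begin{split}
\Omega_1&=\Sigma_1^{-1}+C^\top R^{-1}C-2\mu\mathbf I,\\
\Omega_k&=(A\Omega_{k-1}^{-1}A^\top+Q)^{-1}+\mathbf 1_{\{k\notin\mathcal L\}}C^\top R^{-1}C-2\mu\mathbf I
\end{split}
\end{equation}
gives $\Omega_k>0$ for all $k\leq N$.
\end{enumerate}
\end{thm}
\begin{pf*}{Proof.}
Let $\mathcal L$ be the set of indices $t\leq k$ whose sample has not been delivered by time $k$. It is isolated, because $y_{t+1}$ is $z_t$ or $z_{t+1}$, and it does not contain $1$. Conversely, any isolated $\mathcal L\subset\{2,\ldots,k\}$ arises when $\beta_{1:k}$ is its indicator, an event of positive probability.

Given $\beta_{1:k}$ and $y_{1:k}$, the estimates are constants, and $x_{1:k}$ is Gaussian with precision form $V_{k,\mathcal L}$. The exponential of a quadratic polynomial is integrable exactly when its quadratic part is negative definite. Hence $\mathbb E[\mathcal E_k\,|\,\beta_{1:k},y_{1:k}]$ is finite exactly when $V_{k,\mathcal L}-2\mu\|\cdot\|^2$ is positive definite.

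Without time stamps, the conditional cost is a finite mixture of these quantities, and the true delay sequence almost surely has a positive weight. This gives the finiteness in (a) and the first claim in (b). A finite conditional cost is strictly convex and coercive in $\hat x_k$, so it has a unique minimizer. The last claim in (b) holds because $\mathcal E_M\geq\mathcal E_k$.

Part (c) is the usual elimination argument \cite{whittle,hassibi}. Suppose that the form at time $k-1$ is positive definite, with minimum $|x_{k-1}|^2_{\Omega_{k-1}}$ over $x_{1:k-2}$. Then the form at time $k$ is strictly convex in $x_{1:k-1}$, and by (\ref{elim}) its minimum over these variables is $x_k^\top\Omega_kx_k$. It is therefore positive definite exactly when $\Omega_k>0$.\qed
\end{pf*}

\textbf{Remark~1.} Thus $\mu$ is admissible if and only if $\mu<\mu_N$ for all $N$, and this is also the condition for the risk sensitive filter to exist for all time. It holds for $\mu<\mu_\ast$ and fails for $\mu>\mu_\ast$. Neither $\alpha$ nor the availability of time stamps affects it.

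\section{Undecidability for a linear Gaussian system with randomly delayed measurements}

An instance of the Post correspondence problem (PCP) with five pairs consists of words $U_\sigma,U'_\sigma$, $1\leq\sigma\leq5$, over the alphabet $\{1,2\}$. A \emph{solution} is a nonempty sequence $\sigma_1,\ldots,\sigma_j$ such that $U_{\sigma_j}\cdots U_{\sigma_1}=U'_{\sigma_j}\cdots U'_{\sigma_1}$. Neary \cite{neary} proved that no algorithm decides whether such an instance has a solution.

\begin{thm}\label{main}
There are integers $n_x,n_z$ and an algorithm with the following property. From a PCP instance with five pairs, it computes a number $\kappa$ and rational matrices $A,C,Q,R$ of these dimensions, where $A$ is nilpotent, $(A,C)$ is observable and $Q,R>0$. For $\Sigma_1=Q$, $\mu=1/2$ and every $\alpha\in(0,1)$:
\begin{enumerate}
\item[(a)] If the instance has no solution, a finite memory filter without time stamps achieves $J_N\leq e^{\kappa N}$ for all $N$. In particular, $\mu$ is admissible.
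\item[(b)] If the instance has a solution, then $\mu_\ast<1/2$, and there is $N_0$ such that every filter, time stamped or not, has $J_N=\infty$ for all $N\geq N_0$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Fix $\alpha\in(0,1)$ and $\mu=1/2$. For the systems in Theorem~\ref{main}, each of the following is undecidable: admissibility of $\mu$, the inequality $\mu_\ast\geq\mu$, and finiteness of the optimal long run cost, with or without time stamps. Moreover, for the systems in which $\mu$ is not admissible, no computable function of the matrices bounds the first $N$ with $\mu_N\leq\mu$.
\end{cor}
\begin{pf*}{Proof.}
Each property holds in case (a) and fails in case (b). A computable bound would reduce admissibility to the finite test in Theorem~\ref{crit}(c).\qed
\end{pf*}

\textbf{Remark~2.} The first order theory of the real numbers is decidable \cite{tarski}. Consequently, admissibility cannot be expressed by any finite system of Riccati equations, linear matrix inequalities or polynomial inequalities whose rational coefficients are computed from the data.

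The rest of this section proves Theorem~\ref{main}. Until the last subsection, signals are deterministic sequences on $\mathbb Z$ with finite support.

\subsection{A quadratic form attached to a word}

Let $|U|$ be the length of a word and $[U]$ its value in base three. Distinct words have distinct values, as the digit $0$ is not used. Following the matrix encoding of Paterson \cite{paterson}, define
\begin{equation*}
B_\sigma=\begin{bmatrix}3^{|U_\sigma|}&0&[U_\sigma]&0\\0&3^{|U'_\sigma|}&[U'_\sigma]&0\\0&0&1&0\\0&0&0&1/2\end{bmatrix},\qquad c=\begin{bmatrix}0\\0\\1\\1\end{bmatrix}.
\end{equation*}
Put $M_\sigma=\rho B_\sigma^\top$, where the rational $\rho>0$ is so small that $S_\sigma=\mathbf I-2M_\sigma M_\sigma^\top>0$ for all $\sigma$. Let $Z$ be the symmetric matrix with
\[
\xi^\top Z\xi=\tfrac14\big(\tfrac12\xi_3^2-(\xi_1-\xi_2)^2-\xi_4^2\big).
\]
Its eigenvalues are at least $-1/2$, so $\mathbf I+Z>0$. For $M=M_{\sigma_j}\cdots M_{\sigma_1}$ with $j\geq0$, we have
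\[
M^\top c=\rho^j\big([U_{\sigma_j}\cdots U_{\sigma_1}],\ [U'_{\sigma_j}\cdots U'_{\sigma_1}],\ 1,\ 2^{-j}\big)^\top\neq0.
\]
It follows that
\begin{equation}\label{sign}
c^\top MZM^\top c\ \begin{cases}>0&\text{if }\sigma_1,\ldots,\sigma_j\text{ is a solution},\\<0&\text{otherwise, including }j=0.\end{cases}
\end{equation}

We add two letters. The letter $0$ tests a word and starts a new one, and the letter $\ast$ interrupts a word. For $u=(p,s)\in\Re^4\times\Re^4$, let
\begin{equation*}
\begin{split}
E_\sigma(u)&=|s-M_\sigma p|^2_{S_\sigma^{-1}}\quad(1\leq\sigma\leq5),\\
E_0(u)&=|s|^2_{(\mathbf I+Z)^{-1}}-\tfrac14(c^\top p)^2,\qquad E_\ast(u)=2|u|^2.
\end{split}
\end{equation*}
All these forms are at least $-|u|^2/2$. For a sequence of letters $\omega=(\omega_i)_{i\in\mathbb Z}$ and a signal $u_i=(p_i,s_i)$, define
\[
\Phi_\omega(u)=\sum_i\big(E_{\omega_i}(u_i)+|p_i-s_{i-1}|^2\big).
\]

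\begin{lem}\label{word}
If the instance has no solution, then $\Phi_\omega(u)>0$ for every $\omega$ and every $u\neq0$. If it has a solution, then $\Phi_\omega(u)<0$ for some $u$ and some $\omega$ that avoids the letter $\ast$.
\end{lem}
\begin{pf*}{Proof.}
For a symmetric $Y$ with $\mathbf I+Y>0$ and a letter $\sigma$, let
\[
\psi(s',p,s)=|s'|^2_{(\mathbf I+Y)^{-1}}+|p-s'|^2+E_\sigma(p,s).
\]
Set $Y^+=M_\sigma YM_\sigma^\top$ if $1\leq\sigma\leq5$, $Y^+=Z$ if $\sigma=0$, and $Y^+=-\mathbf I/2$ if $\sigma=\ast$. By (\ref{elim}), the minimum of $\psi$ over $s'$ is $|p|^2_{(2\mathbf I+Y)^{-1}}+E_\sigma(p,s)$.

The form $\psi$ is positive definite if $\sigma\neq0$. For $\sigma=0$, it is positive definite exactly when $c^\top(2\mathbf I+Y)c<4$, that is, when $c^\top Yc<0$. Whenever $\psi$ is positive definite, we have $\mathbf I+Y^+>0$ and
\begin{equation}\label{step}
\min_{s',p}\psi(s',p,s)=|s|^2_{(\mathbf I+Y^+)^{-1}}.
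\end{equation}
This is immediate for the letters $0$ and $\ast$. For the others, it follows from (\ref{elim}) and $M_\sigma(2\mathbf I+Y)M_\sigma^\top+S_\sigma=\mathbf I+Y^+$.

Suppose that there is no solution. Take $i_0$ to the left of the support of $u$, put $Y_{i_0}=-\mathbf I/2$, and obtain $Y_i$ from $Y_{i-1}$ by the update for the letter $\omega_i$. Each $Y_i$ equals $MZM^\top$ or $-MM^\top/2$ for a product $M$ as above. Hence $c^\top Y_ic<0$, and all the corresponding forms $\psi_i$ are positive definite. By telescoping,
\[
\Phi_\omega(u)=\sum_{i>i_0}\big(\psi_i(s_{i-1},p_i,s_i)-|s_i|^2_{(\mathbf I+Y_i)^{-1}}\big).
\]
Every term is nonnegative by (\ref{step}). If all terms vanish, then $s_i=0$ implies $p_i=s_{i-1}=0$. Backward induction from the right of the support gives $u=0$.

Now let $\sigma_1,\ldots,\sigma_j$ be a solution. Take $\omega_{0:j+1}=(0,\sigma_1,\ldots,\sigma_j,0)$ and $\omega_i=0$ elsewhere. Restrict $u$ to the indices $0,\ldots,j+1$, with $p_0=s_{j+1}=0$ and $p_{j+1}=p$. By (\ref{step}) and (\ref{elim}), the minimum of $\Phi_\omega$ over the remaining variables is
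\[
|p|^2_{(2\mathbf I+Y)^{-1}}-\tfrac14(c^\top p)^2,\qquad Y=MZM^\top.
\]
At $p=(2\mathbf I+Y)c$ this equals $\gamma-\gamma^2/4$, where $\gamma=4+c^\top Yc$. By (\ref{sign}), $\gamma>4$, so the value is negative.\qed
\end{pf*}

\subsection{Selection of the letters by the delays}

For $\beta\in\{0,1\}^{\mathbb Z}$, call the time $t$ \emph{lost} if $(\beta_t,\beta_{t+1})=(1,0)$, and \emph{duplicated} if $(\beta_t,\beta_{t+1})=(0,1)$. The sample of a lost time is never delivered, that of a duplicated time is delivered twice, and every other sample is delivered once. Directly from the definitions,
\begin{equation}\label{between}
\text{if $t-1$ and $t+1$ are lost, then $t$ is duplicated.}
\end{equation}

For $0\leq\sigma\leq5$, let
\[
F_\sigma=\{4\sigma+1\}\cup\{4\sigma',\,4\sigma'+2:\ 0\leq\sigma'\leq5,\ \sigma'\neq\sigma\}.
\]
This is an isolated subset of $\{0,\ldots,22\}$ with eleven elements. Consider a signal $\zeta_k\in\Re^{528}$ with one block $\zeta_k^{\sigma,j}\in\Re^8$ for each $\sigma$ and each $j\in F_\sigma$. The entries $\zeta_{t+j}^{\sigma,j}$ form \emph{round} $t$, so that every entry belongs to exactly one round. Write
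\[
u_{\sigma,t}=\zeta^{\sigma,4\sigma+1}_{t+4\sigma+1},\qquad \bar u_t=(\bar p_t,\bar s_t)=\sum_{\sigma=0}^5u_{\sigma,t},
\]
and define
\begin{equation}\label{q0}
q_0(\zeta)=\sum_t\Big(|\bar p_t-\bar s_{t-48}|^2+\sum_{\sigma=0}^5E_\sigma(u_{\sigma,t})+25\sum_{\sigma=0}^5\sum_{j\in F_\sigma}|\zeta^{\sigma,j}_{t+j}-u_{\sigma,t}|^2\Big).
\end{equation}
The summand involves only the times $t-48,\ldots,t+22$. Hence $q_0(\zeta)=\langle\zeta,\mathcal T\zeta\rangle$ for a symmetric convolution operator $\mathcal T$ with rational coefficients and lags of at most $70$. Compute an integer $\Lambda\geq\max(25,\|\mathcal T\|)$ and put
\begin{equation}\label{q}
q(\zeta)=q_0(\zeta)-2\Lambda\sum_k\zeta_k^\top\zeta_{k-1}.
\end{equation}
The added term vanishes when the support of $\zeta$ is isolated. Its purpose is to let the filter use samples whose delay is unknown.

Let $\eta_k=\zeta_{k-\beta_k}$ be the delayed signal. Let $\zeta^{\rm d}$ equal $\zeta$ at the duplicated times and zero elsewhere, and define
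\begin{equation}\label{ell}
\ell_t=\Lambda(\eta_t+\eta_{t+1})-(\mathcal T\zeta^{\rm d})_t.
\end{equation}

\begin{lem}\label{gate}
\begin{enumerate}
\item[(a)] If the instance has no solution, then for every $\beta$ and every $\zeta\neq0$,
\[
q(\zeta)+2\langle\zeta,\ell\rangle>\frac{\|\ell\|^2}{9\Lambda}.
\]
\item[(b)] If it has a solution, there is $\zeta$ with $q(\zeta)<0$ whose support $\mathcal S$ is such that $\mathcal S\cup(\mathcal S+72)$ is isolated.
\end{enumerate}
\end{lem}
\begin{pf*}{Proof.}
(a) We first show that every nonzero $\zeta$ which vanishes at the duplicated times satisfies
\begin{equation}\label{core}
q_0(\zeta)+25\sum_{k\ \mathrm{not\ lost}}|\zeta_k|^2>0.
\end{equation}
Write the left side as $\sum_t(|\bar p_t-\bar s_{t-48}|^2+\Gamma_t)$. Here $\Gamma_t$ consists of the last two sums in (\ref{q0}) and of the added penalties on the entries of round $t$. There are two cases.

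\emph{Case 1: all times in $t+F_\sigma$ are lost for some $\sigma$.} By (\ref{between}), the time $t+4\sigma'+1$ is duplicated for every $\sigma'\neq\sigma$. Thus $u_{\sigma',t}=0$ for these letters, and $\bar u_t=u_{\sigma,t}$. We put $\omega_t=\sigma$ and obtain $\Gamma_t\geq E_{\omega_t}(\bar u_t)$.

\emph{Case 2: for each $\sigma$ there is $j\in F_\sigma$ such that $t+j$ is not lost.} For this $j$,
\[
|\zeta^{\sigma,j}_{t+j}-u_{\sigma,t}|^2+|\zeta^{\sigma,j}_{t+j}|^2\geq\tfrac12|u_{\sigma,t}|^2.
\]
Together with $E_\sigma(u)\geq-|u|^2/2$, this gives $\Gamma_t\geq12\sum_\sigma|u_{\sigma,t}|^2\geq2|\bar u_t|^2$. We put $\omega_t=\ast$ and again obtain $\Gamma_t\geq E_{\omega_t}(\bar u_t)$.

Group the rounds by their residue modulo $48$. The left side of (\ref{core}) is then at least a sum of $48$ forms of the type $\Phi_\omega$, evaluated at subsequences of $\bar u$. By Lemma~\ref{word}, it is nonnegative, and it can vanish only if $\bar u_t=0$ and $\Gamma_t=0$ for all $t$. In both cases above, these equalities force $u_{\sigma,t}=0$ for every $\sigma$. The last sum in (\ref{q0}) then forces $\zeta=0$. This proves (\ref{core}).

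Now take any $\zeta\neq0$ and put $\tilde\zeta=\zeta-\zeta^{\rm d}$. Whatever the value of $\beta_k$, we have $(\eta_k-\zeta_k)^\top(\eta_k-\zeta_{k-1})=0$, or
\[
\eta_k^\top(\zeta_k+\zeta_{k-1})=|\eta_k|^2+\zeta_k^\top\zeta_{k-1}.
\]
Using this with (\ref{q}) and (\ref{ell}) yields
\[
q(\zeta)+2\langle\zeta,\ell\rangle=q_0(\tilde\zeta)-q_0(\zeta^{\rm d})+2\Lambda\|\eta\|^2.
\]
Further, $\|\eta\|^2=\sum_{k\ \mathrm{not\ lost}}|\tilde\zeta_k|^2+2\|\zeta^{\rm d}\|^2$ and $q_0(\zeta^{\rm d})\leq\Lambda\|\zeta^{\rm d}\|^2$. The right side is therefore at least
\[
\Big(q_0(\tilde\zeta)+25\sum_{k\ \mathrm{not\ lost}}|\tilde\zeta_k|^2\Big)+\Lambda\|\zeta^{\rm d}\|^2+\Lambda\|\eta\|^2.
\]
By (\ref{core}), this exceeds $\Lambda\|\eta\|^2$, because $\tilde\zeta$ and $\zeta^{\rm d}$ are not both zero. The claim follows from $\|\ell\|\leq3\Lambda\|\eta\|$.

(b) Take $\omega$ and $u$ from the second part of Lemma~\ref{word}. Set $\zeta^{\omega_i,j}_{48i+j}=u_i$ for all $i$ and all $j\in F_{\omega_i}$, and set every other entry to zero. Then $q_0(\zeta)=\Phi_\omega(u)<0$. The support $\mathcal S$ is isolated, so $q(\zeta)=q_0(\zeta)$. Modulo $48$, the set $\mathcal S$ lies in $\{0,\ldots,22\}$ and $\mathcal S+72$ lies in $\{24,\ldots,46\}$. Their union is thus isolated.\qed
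\end{pf*}

\subsection{The system and the filter}

We first construct a system in which the error is measured with a weight $W>0$. The weight is removed at the end.

Let $D=72$ and $r=D+2$. There is a rational symmetric matrix $G$ such that $q(\zeta)=\sum_k\boldsymbol\zeta_k^\top G\boldsymbol\zeta_k$, where $\boldsymbol\zeta_k$ stacks $\zeta_k,\ldots,\zeta_{k+D-1}$. Choose a rational $\varepsilon>0$ with $\varepsilon\|G\|\leq1/8$ and $\varepsilon\leq1/(9\Lambda)$, and put $\theta=\varepsilon/r^2$.

The state consists of two shift registers, $x=(a^0,\ldots,a^{D-1};\,b^0,\ldots,b^D)$, with blocks in $\Re^{528}$. Define
\begin{equation*}
\begin{split}
A_0x&=(a^1,\ldots,a^{D-1},0;\ 0,b^0,\ldots,b^{D-1}),\\
Cx&=(a^0+b^0,\ b^D),\qquad Q_0=\mathrm{diag}(\mathbf I-\varepsilon G,\ \mathbf I),
\end{split}
\end{equation*}
where the two blocks of $Q_0$ correspond to the two registers. The system and the weight are
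\begin{equation}\label{plant}
\begin{split}
A&=\tfrac12A_0,\qquad Q=\tfrac12Q_0,\qquad R=r\mathbf I,\\
W&=W_0+\tfrac1rC^\top C,\qquad W_0=Q_0^{-1}-\tfrac12A_0^\top Q_0^{-1}A_0.
\end{split}
\end{equation}
Since $\|A_0\|\leq1$, we have $W\geq W_0\geq(\frac89-\frac47)\mathbf I>\frac14\mathbf I$. The matrix $A$ is nilpotent. Its kernel consists of the states supported on the blocks $a^0$ and $b^D$, and $C$ is injective on this kernel. Hence $(A,C)$ is observable.

Write the output as $z_k=(\zeta_k,\zeta'_k)$, and let $\iota$ be the matrix that inserts a vector into the block $b^D$. The filter is
\begin{equation}\label{filter}
\hat x_k=\theta\,W^{-1}\iota\,\ell_{k-D}.
\end{equation}

\begin{lem}\label{identity}
Let $x$, $z=(\zeta,\zeta')$ and $\ell$ be arbitrary signals, and let $\hat x$ be given by (\ref{filter}). Put
\begin{equation*}
\begin{split}
w_k&=x_k-Ax_{k-1},\qquad v_k=z_k-Cx_k,\qquad d_k=x_k-A_0x_{k-1},\qquad g_k=\zeta'_{k+D}-\zeta_k,\\
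\lambda_k&=(\zeta_k,\ldots,\zeta_{k+D-1};\ \zeta_k+\zeta'_{k+D},\ \zeta'_{k+D-1},\ldots,\zeta'_k),\\
\nu_k&=(0,\ldots,0;\ \ell_k,\ldots,\ell_{k-D}).
\end{split}
\end{equation*}
Then $\Delta=\|w\|^2_{Q^{-1}}+\|v\|^2_{R^{-1}}-\|x-\hat x\|_W^2$ satisfies
\begin{equation}\label{Delta}
\begin{split}
\Delta={}&\big\|d-Q_0(\lambda/r-\theta\nu)\big\|^2_{Q_0^{-1}}+\big\|g/r+\theta(r-1)\ell\big\|^2\\
&+\theta\big(q(\zeta)+2\langle\zeta,\ell\rangle\big)-\theta^2r(r-1)\|\ell\|^2-\|\hat x\|_W^2.
\end{split}
\end{equation}
\end{lem}
\begin{pf*}{Proof.}
See Appendix~\ref{appA}.\qed
\end{pf*}

\subsection{Proof of Theorem~\ref{main}}

\emph{The instance has no solution.} Use the filter (\ref{filter}) with $\ell$ from (\ref{ell}), where all signals are zero before time $1$. The signal $\eta_k$ is the first half of $y_k$. Since $R>0$, a time $t\geq1$ is duplicated if and only if $y_t=y_{t+1}$, almost surely, and in that case $\zeta_t^{\rm d}=\eta_t$. Hence $\hat x_k$ is a function of $y_{k-142},\ldots,y_{k-1}$, and no time stamps are needed.

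Fix $N$ and $\beta_{1:N}$. The estimates then agree almost surely with linear functions of the noises, so that
\[
\Delta_N=\sum_{k=1}^N\big(|w_k|^2_{Q^{-1}}+|v_k|^2_{R^{-1}}-|x_k-\hat x_k|_W^2\big)
\]
is a quadratic form in $(w_{1:N},v_{1:N})$. We claim that it is positive definite.

Extend $w$, $v$ and $\beta$ by zero outside $\{1,\ldots,N\}$. As $A$ is nilpotent, all signals have finite support, and $\Delta_N\geq\Delta$. We have $\|\hat x\|_W^2\leq4\theta^2\|\ell\|^2$ and $r(r-1)+4\leq r^2$. The second line of (\ref{Delta}) is therefore at least
\[
\theta\big(q(\zeta)+2\langle\zeta,\ell\rangle-\varepsilon\|\ell\|^2\big).
\]
If $\zeta\neq0$, this is positive by Lemma~\ref{gate}(a). If $\zeta=0$, then $\ell=0$, and $\Delta$ is the sum of the two squares in (\ref{Delta}). These vanish only if $\zeta'=0$ and $d=0$, which gives $x=0$ and $w=v=0$. The claim is proved.

A Gaussian integration now gives
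\[
\mathbb E\Big[\exp\Big(\tfrac12\sum_{k=1}^N|x_k-\hat x_k|_W^2\Big)\,\Big|\,\beta_{1:N}\Big]=(\det Q\det R)^{-N/2}(\det\Delta_N)^{-1/2}.
\]
Each error $x_k-\hat x_k$ is a sum of noise vectors multiplied by matrices from a finite rational list, which depends neither on $N$ nor on $\beta$. We can thus compute one positive integer $m$ such that the matrix of $m\Delta_N$ always has integer entries. Its determinant is a positive integer. Hence $\det\Delta_N\geq m^{-N(\dim x_k+\dim z_k)}$, and the expectation is at most $e^{\kappa_0N}$ for a computable $\kappa_0$, uniformly in $\beta$.

\emph{The instance has a solution.} Take $\zeta$ from Lemma~\ref{gate}(b), translated so that its support lies after time $D$. Put $\zeta'_k=\zeta_{k-D}$. Then $g=0$, and the support $\mathcal L$ of $z$ is isolated.

Take $\ell=0$ and $d=Q_0\lambda/r$. The signal $d$ vanishes for $k\leq1$, and $x_k=A_0x_{k-1}+d_k$ defines a signal of finite support that also vanishes for $k\leq1$. Eq.~(\ref{Delta}) gives $\Delta=\theta q(\zeta)<0$. Since $v_k=-Cx_k$ for $k\notin\mathcal L$, any $N_0$ beyond all the supports satisfies
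\begin{equation}\label{witness}
V_{N_0,\mathcal L}(x)<\|x\|_W^2.
\end{equation}

\emph{Removal of the weight.} Factor $W=P^\top\mathrm{diag}(\delta_i)P$ over the rationals, with all $\delta_i>0$. By Lagrange's theorem, $\delta_i$ is a sum of four rational squares. Multiplication by the corresponding quaternion is a rational $4\times4$ matrix $T_i$ with $T_i^\top T_i=\delta_i\mathbf I_4$. The invertible rational matrix $T=\mathrm{diag}(T_i)(P\otimes\mathbf I_4)$ then satisfies $T^\top T=W\otimes\mathbf I_4$.

Take four independent copies of (\ref{plant}), send their outputs through the same delays, and change the joint state coordinates by $T$. The squared Euclidean error becomes the sum of the four weighted errors. Rationality, nilpotency, observability and positivity of the covariances are preserved, and the dimensions do not depend on the instance.

If there is no solution, apply (\ref{filter}) to each copy. The copies are independent given $\beta$, so (a) holds with $\kappa=4\kappa_0$. If there is a solution, use (\ref{witness}) in one copy and the zero trajectory in the others. This gives $\mu_{N_0}<1/2$, and (b) follows from Theorem~\ref{crit}(b).\qed

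\textbf{Remark~3.} The proof uses only that the delays are independent of the system and that every finite delay pattern with $\beta_1=0$ has positive probability. It therefore also covers time varying latency probabilities in $(0,1)$ and Markov delays with positive transition probabilities.

\textbf{Remark~4.} The construction has $n_x=306240$ and $n_z=4224$, and no attempt was made to reduce these numbers. The recursion in \cite{tiwari} requires an invertible transition matrix, although the cost (\ref{cost}) does not. Theorem~\ref{main} makes no claim for the subclass with invertible $A$.

\section{Selection of the risk sensitive parameter}

\subsection{A finite test with a safety margin}

In practice, the risk parameter is kept somewhat below its upper limit. The next theorem gives a margin that turns a test over $N$ steps into a guarantee for all time. It needs neither stability nor observability. The proof is a discrete form of the IMS localization argument for Schr\"odinger operators \cite{cycon}.

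\begin{thm}\label{margin}
For every system (\ref{sys}), (\ref{meas}) and every $N\geq2$,
\begin{equation}\label{bounds}
\mu_N-\frac{\pi^2\|Q^{-1}A\|}{2N^2}\leq\mu_\ast\leq\mu_N.
\end{equation}
\end{thm}
\begin{pf*}{Proof.}
The upper bound holds by definition. Fix a horizon $M$ and an isolated $\mathcal L\subset\{2,\ldots,M\}$, and write $V=V_{M,\mathcal L}$.

Suppose that $x_{1:M}$ is supported on an interval $[k_1,k_2]\subset[1,M]$ with at most $N-1$ points. Drop the terms of $V$ after time $k_2$, which are nonnegative. If $k_1>2$, translate the interval and the losses inside it so that it starts at time $2$. The result is one of the forms in (\ref{muN}). Hence $V(x)\geq2\mu_N\|x\|^2$.

Let $\chi(t)=\sqrt{2/N}\sin(\pi t/N)$ for $0\leq t\leq N$, and $\chi(t)=0$ otherwise. Then $\sum_t\chi(t)^2=1$ and $\sum_t\chi(t)\chi(t-1)=\cos(\pi/N)$. For an arbitrary $x_{1:M}$, put $x_k^{(t)}=\chi(k-t)x_k$. The only terms of $V$ that couple different times are $-2x_k^\top Q^{-1}Ax_{k-1}$. Therefore,
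\begin{equation*}
\begin{split}
2\mu_N\|x\|^2\leq\sum_{t\in\mathbb Z}V(x^{(t)})&=V(x)+2\big(1-\cos(\pi/N)\big)\sum_{k=2}^Mx_k^\top Q^{-1}Ax_{k-1}\\
&\leq V(x)+\frac{\pi^2}{N^2}\|Q^{-1}A\|\,\|x\|^2.
\end{split}
\end{equation*}
Taking the infimum over $M$, $\mathcal L$ and $x$ gives the lower bound.\qed
\end{pf*}

\textbf{Remark~5.} For rational data, $\mu_\ast$ can thus be computed to any prescribed accuracy. Increasing $N$ in (\ref{bounds}) settles the admissibility of every rational $\mu\neq\mu_\ast$ in finite time. The undecidability in Corollary~\ref{cor} arises because no algorithm can also handle the boundary case.

\subsection{Cost of computing the critical value}

The test above runs over exponentially many loss patterns. The next theorem shows that a generous margin does not make the problem easy.

\begin{thm}\label{np}
For every fixed positive integer $e$, approximating $\mu_\ast$ within a factor $2^{n_x^e}$ is NP-hard. This holds for systems with rational data written in binary, a nilpotent $A$ and $\Sigma_1=Q$.
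\end{thm}
\begin{pf*}{Proof.}
See Appendix~\ref{appB}.\qed
\end{pf*}

\section{Illustrative example}

Consider the scalar random walk with $A=C=Q=\Sigma_1=1$, and let $\tau=1/R$. Without delays, every $\mu\leq\tau/2$ gives a finite conditional cost, because $V_{k,\emptyset}(x)>\tau\|x\|^2$ for $x\neq0$.

With delays, the recursion (\ref{ric}) reads
\[
\Omega_k=\phi(\Omega_{k-1})+\tau\mathbf 1_{\{k\notin\mathcal L\}}-2\mu,\qquad \phi(\Omega)=\frac{\Omega}{1+\Omega}.
\]
Let
\[
\bar\mu=\tfrac14\big(2+\tau-\sqrt{4+\tau^2}\big),
\]
which satisfies $2\bar\mu<\tau$ and $\phi(\tau-2\bar\mu)=2\bar\mu$. If $\mu\leq\bar\mu$, induction gives $\Omega_k>\tau-2\mu$ after a reception and $\Omega_k>0$ after a loss. If $\mu>\bar\mu$, let losses and receptions alternate. The function $\phi$ is increasing and $1$-Lipschitz on $[0,\infty)$. As long as the iterates are positive, they therefore decrease by at least $2(\mu-\bar\mu)$ from one loss to the next, and the recursion fails in finite time. Hence $\mu_\ast=\bar\mu$.

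For $R=0.01$, the delay free problem allows $\mu=50$, whereas $\mu_\ast\approx0.495$ for every $\alpha\in(0,1)$. The critical value thus jumps at $\alpha=0$. A selection rule whose upper limit varies continuously with $\alpha$ cannot reproduce it.

\section{Conclusion}

This paper has examined when the risk sensitive filter of a time invariant linear Gaussian system with positive definite covariances exists under one step random delays. For a constant risk parameter, existence is determined by the worst isolated loss pattern and not by the latency probability. It is undecidable, even for observable systems of a fixed dimension with a nilpotent transition matrix, and the same holds for finiteness of the optimal long run cost. An explicit safety margin gives a finite test, although approximating the critical risk parameter remains NP-hard. Whether undecidability persists for scalar measurements or for an invertible transition matrix is not settled here.

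\appendix
\section{Proof of Lemma~\ref{identity}}\label{appA}

By (\ref{plant}),
\[
|w_k|^2_{Q^{-1}}=|d_k|^2_{Q_0^{-1}}+|x_k|^2_{Q_0^{-1}}-\tfrac12|A_0x_{k-1}|^2_{Q_0^{-1}}.
\]
Summing over $k$ gives $\|w\|^2_{Q^{-1}}=\|d\|^2_{Q_0^{-1}}+\|x\|^2_{W_0}$. The signals $\lambda$ and $\nu$ satisfy
\[
\lambda_k=A_0^\top\lambda_{k+1}+C^\top z_k,\qquad \nu_k=A_0^\top\nu_{k+1}+\iota\,\ell_{k-D}.
\]
Summation by parts gives $\langle z,Cx\rangle=\langle\lambda,d\rangle$ and $\langle x,W\hat x\rangle=\theta\langle\nu,d\rangle$. When $\|z-Cx\|^2$ and $\|x-\hat x\|_W^2$ are expanded, the terms $\|x\|^2_{W_0}$ and $\|Cx\|^2/r$ cancel. Completing the square in $d$, we get
\begin{equation}\label{square}
\begin{split}
\Delta&=\|d\|^2_{Q_0^{-1}}-2\langle\lambda/r-\theta\nu,d\rangle+\|z\|^2/r-\|\hat x\|_W^2\\
&=\big\|d-Q_0(\lambda/r-\theta\nu)\big\|^2_{Q_0^{-1}}+\|z\|^2/r-\|\lambda/r-\theta\nu\|^2_{Q_0}-\|\hat x\|_W^2.
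\end{split}
\end{equation}
The definitions of $\lambda$, $\nu$ and $Q_0$, together with the parallelogram law, give
\begin{equation*}
\begin{split}
\|\lambda\|^2_{Q_0}&=D\|\zeta\|^2-\varepsilon q(\zeta)+\sum_k|\zeta_k+\zeta'_{k+D}|^2+D\|\zeta'\|^2=r\|z\|^2-\varepsilon q(\zeta)-\|g\|^2,\\
\langle\lambda,Q_0\nu\rangle&=\langle\zeta,\ell\rangle+(D+1)\langle\zeta+g,\ell\rangle=r\langle\zeta,\ell\rangle+(r-1)\langle g,\ell\rangle,\\
\|\nu\|^2_{Q_0}&=(r-1)\|\ell\|^2.
\end{split}
\end{equation*}
Since $\theta=\varepsilon/r^2$, it follows that
\[
\frac{\|z\|^2}{r}-\|\lambda/r-\theta\nu\|^2_{Q_0}=\theta\big(q(\zeta)+2\langle\zeta,\ell\rangle\big)+\frac{\|g\|^2}{r^2}+\frac{2\theta(r-1)}{r}\langle g,\ell\rangle-\theta^2(r-1)\|\ell\|^2.
\]
The last three terms equal $\|g/r+\theta(r-1)\ell\|^2-\theta^2r(r-1)\|\ell\|^2$. Substitution in (\ref{square}) gives (\ref{Delta}).

\section{Proof of Theorem~\ref{np}}\label{appB}

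Given positive integers $h_1,\ldots,h_n$, it is NP-complete to decide whether $\sum_i\epsilon_ih_i=0$ for some signs $\epsilon_i\in\{-1,1\}$. This is the Partition problem \cite{garey}. Put $L=3n+1$ and $H=2+\sum_ih_i$. On vectors $\xi=(\xi_0,\ldots,\xi_n)$, define the linear forms
\[
f_0=f_1=\sum_{i=1}^nh_i\xi_i,\qquad f_{3i-1}=0,\qquad f_{3i}=\xi_i-\xi_0,\qquad f_{3i+1}=\xi_i+\xi_0\quad(1\leq i\leq n).
\]
Each has norm at most $H$.

Let $K\geq1$ be an integer. The state has blocks $x^0,\ldots,x^{L+1}\in\Re^{n+1}$, and
\begin{equation*}
\begin{split}
Ax&=(0,x^0,\ldots,x^{L-1},Kx^L),\qquad Cx=\big(Kf_j(x^j)\big)_{j=0}^L,\\
Q&=\Sigma_1=\mathrm{diag}(\mathbf I,K^{-2}\mathbf I,\ldots,K^{-2}\mathbf I,\mathbf I),\qquad R=\mathbf I.
\end{split}
\end{equation*}
Both $V_{N,\mathcal L}(x)$ and $\|x\|^2$ split into sums over the diagonals $\xi^j=x^j_{t+j}$, $t\in\mathbb Z$. The contribution of one diagonal to $V_{N,\mathcal L}$ is
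\[
S=|\xi^0|^2+K^2\sum_{j=1}^L|\xi^j-\xi^{j-1}|^2+|\xi^{L+1}-K\xi^L|^2+K^2\sum_{0\leq j\leq L,\ t+j\notin\mathcal L}f_j(\xi^j)^2.
\]
Here $\xi^j=0$ when $t+j\leq0$, and the variables and terms with $t+j>N$ are omitted.

Suppose that suitable signs exist, and let $\xi=(1,\epsilon_1,\ldots,\epsilon_n)$. The set of $j$ with $f_j(\xi)\neq0$ is isolated and does not contain $0$. Take $t=1$ and $N=L+2$, and declare the corresponding times lost. Put $\xi^j=\xi$ for $j\leq L$ and $\xi^{L+1}=K\xi$, with all other diagonals zero. Then $S=|\xi|^2$, and so $2\mu_\ast\leq K^{-2}$.

Suppose that no such signs exist, and consider any diagonal with $S=1$. Every block present with $j\leq L$ has $|\xi^j|\leq L+1$. If $\xi^{L+1}$ is present, no term is omitted, and $|\xi^j-\xi^L|\leq L/K$ for $j\leq L$. As $\mathcal L$ is isolated, each pair $\{3i,3i+1\}$, $0\leq i\leq n$, contains an index $j$ with $|f_j(\xi^j)|\leq1/K$. For this index, $|f_j(\xi^L)|\leq\delta$, where $\delta=2HL/K$. Hence there are signs with
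\[
|\xi^L_i-\epsilon_i\xi^L_0|\leq\delta\quad(1\leq i\leq n),\qquad \Big|\sum_ih_i\xi^L_i\Big|\leq\delta.
\]
Since $|\sum_i\epsilon_ih_i|\geq1$, we get $|\xi_0^L|\leq(H-1)\delta$ and $|\xi_i^L|\leq H\delta$. Thus $|\xi^L|\leq2H^2L^2/K$ and $|\xi^{L+1}|\leq3H^2L^2$. In all cases,
\[
\sum_j|\xi^j|^2\leq(L+1)^3+9H^4L^4\leq10H^4L^4.
\]
By homogeneity, $2\mu_\ast\geq1/(10H^4L^4)$.

The dimension $n_x=(n+1)(L+2)$ does not depend on $K$. The choice $K=4H^2L^22^{n_x^e}$ has polynomially many bits and separates the two cases by a factor greater than $(2^{n_x^e})^2$. An approximation of $\mu_\ast$ within a factor $2^{n_x^e}$ therefore decides Partition.

\end{document}
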